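# An Exact Representer Theorem for Continuous Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized representer theorem of Schölkopf, Herbrich and Smola guarantees solutions in the form of kernel expansions whenever the regularizer increases with the norm of the reproducing kernel Hilbert space. Its known converses require the expansion for data given by arbitrary linear functionals, whereas the theorem itself concerns only function values. We determine all regularizers for which the theorem holds in its own setting, for every continuous strictly positive definite kernel on a connected manifold of dimension at least three. The kernel need not be smooth, Hölder continuous or invariant under any group, and nothing is assumed about the regularizer. The proof shows that finitely many successive kernel interpolations turn any function into any prescribed kernel expansion of smaller norm.

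## 1 Introduction

Kernel algorithms rest on the fact that a regularized risk can be minimized over expansions in the training examples. Kimeldorf and Wahba [9] proved this for quadratic regularizers, and Schölkopf, Herbrich and Smola [13] for arbitrary costs and all increasing functions of the norm. Once a kernel has been chosen, can other regularizers be used as well? For some kernels on the real line they can. We show that from dimension three on, continuity and strict positive definiteness of the kernel already force the regularizer to increase with the norm.

This section fixes the setting and lists the standard tools that we use. Section 2 contains the theorem, its relation to earlier work, the proof and examples. Section 3 concludes.

### 1.1 Domains, Kernels and Feature Spaces

**Definition 1 (Solid domain)** *A nonempty separable metric space $\mathcal X$ is called* solid *if it is connected and locally connected, and each of its nonempty open subsets contains a homeomorphic copy of $[0,1]^3$.*

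Connected open subsets of $\mathbb R^d$ and connected $d$-dimensional manifolds are solid for $d\ge3$. So are convex sets of dimension at least three in separable normed spaces.

Unless stated otherwise, $\mathcal X$ is solid and $k:\mathcal X\times\mathcal X\to\mathbb R$ is continuous, symmetric and *strictly positive definite*: the Gram matrix of any distinct points has only positive eigenvalues. Let $H$ be the reproducing kernel Hilbert space of $k$ and put $\phi(x)=k(\cdot,x)$, so that $f(x)=\langle f,\phi(x)\rangle$. Then $\phi$ is continuous, its values are linearly independent, and $H$ is separable. For a finite signed measure $\nu$ on a compact subset of $\mathcal X$, we write $\phi[\nu]=\int\phi\,d\nu$.

For $A\subset\mathcal X$, let $V_A$ be the closed span of $\phi(A)$, let $P_A$ be the orthogonal projection onto it, and let $Q_A=I-P_A$. If $S$ is finite, $P_Sf$ is the *kernel interpolant*, the only element of $V_S$ that agrees with $f$ on $S$. The space of all finite kernel expansions is denoted by $H_0$.

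For a finite set $T$, the basis of $V_T$ dual to $(\phi(x))_{x\in T}$ is written $(\ell_x)_{x\in T}$. Thus $\langle\ell_x,f\rangle$ is the coefficient of $\phi(x)$ in $f\in V_T$.

A family of nonzero vectors is *linked* if it cannot be split into two nonempty, mutually orthogonal parts. A finite basis and its dual basis have the same such splittings, because their Gram matrices are inverse to each other.

### 1.2 Admissible Regularizers

Given a training set $(x_1,y_1),\dots,(x_m,y_m)\in\mathcal X\times\mathbb R$ with $m\geq1$, a cost $c:(\mathcal X\times\mathbb R^2)^m\to\mathbb R\cup\{\infty\}$ and a regularizer $\Omega:H\to\mathbb R\cup\{\infty\}$, consider the risk

$$c\big((x_1,y_1,f(x_1)),\dots,(x_m,y_m,f(x_m))\big)+\Omega(f). \tag{1}$$

**Definition 2 (Admissible regularizer)** *We call $\Omega$* admissible *if, for every training set and every cost, the infimum of (1) over $H$ equals its infimum over the expansions*

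$$f=\sum_{i=1}^m\alpha_ik(\cdot,x_i). \tag{2}$$

*We call it* strictly admissible *if, in addition, every minimizer with finite risk has the form (2).*

As in [2], this can be expressed by projections. A regularizer is admissible if and only if

$$\Omega(P_Sf)\le\Omega(f)\qquad\text{for all } f\in H \text{ and all nonempty finite } S\subset\mathcal X. \tag{3}$$

It is strictly admissible if and only if, moreover, (3) is strict whenever $P_Sf\ne f$ and $\Omega(f)<\infty$. Indeed, for $S=\{x_1,\dots,x_m\}$, replacing $f$ by $P_Sf$ leaves the cost unchanged, which gives sufficiency. For necessity, take the cost that is $0$ on functions agreeing with $f$ on $S$ and $\infty$ otherwise. The only expansion (2) with finite cost is then $P_Sf$.

### 1.3 Standard Tools

**Convexity** [3]. If $q:H\to\mathbb R$ is continuous and convex, its Moreau envelope $u(v)=\min_w\{q(w)+\frac12\|v-w\|^2\}$ has a 1-Lipschitz gradient. The convex conjugates satisfy $u^*=q^*+\frac12\|\cdot\|^2$ and $q^{**}=q$.

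**Differentiation** [6, 8]. An *approximate limit* as $s\to0$ is a limit through a measurable subset of $\mathbb R$ of density one at $0$. A Borel map from an open subset of $\mathbb R^3$ to a separable metric space is approximately continuous along each coordinate axis at almost every point. A map in the Sobolev space $W^{1,2}_{\rm loc}(\mathbb R^3;H)$ has approximate partial derivatives in norm almost everywhere, and they equal the weak derivatives. This space is stable under composition with Lipschitz maps $H\to H$. Lebesgue's differentiation theorem holds for $H$-valued functions.

**Dimension** [7]. Among separable metric spaces, topological dimension does not increase on passing to subspaces, and $[0,1]^3$ has dimension three. A space that is a countable union of closed zero-dimensional subsets is zero-dimensional. A union of three zero-dimensional sets has dimension at most two.

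## 2 The Exact Representer Theorem

Our main result describes both classes of Definition 2.

**Theorem 3 (Exact Representer Theorem)** *Let $k$ be a continuous strictly positive definite kernel on a solid domain, and let $\Omega:H\to\mathbb R\cup\{\infty\}$ be arbitrary.*

*(a) $\Omega$ is admissible if and only if*

$$\Omega(v)\le\Omega(f)\qquad\text{for all } v\in H_0,\ f\in H \text{ with } \|v\|<\|f\|. \tag{4}$$

*(b) $\Omega$ is strictly admissible if and only if (4) holds, with strict inequality whenever $\Omega(f)<\infty$.*

*(c) A lower semicontinuous $\Omega$ is admissible if and only if $\Omega(f)=g(\|f\|)$ for a nondecreasing $g$. It is strictly admissible if and only if, in addition, $g$ is strictly increasing where it is finite.*

Before proving this, we compare it with what is known. Sufficiency is the orthogonality argument of [13], so the new content is necessity. Converses were obtained by Argyriou, Micchelli and Pontil [2] for differentiable regularizers, by Dinuzzo and Schölkopf [5] for lower semicontinuous ones, and by Yu, Cheng, Schuurmans and Szepesvári [15] without regularity. Condition (4) is modelled on that of [15]. There are extensions to more general expansions [1] and to Banach spaces [12]. A recent Bayesian converse [10] characterizes priors rather than regularizers.

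The converses for regularizers assume a representer theorem for *all* bounded linear functionals. In a Hilbert space, this gives (3) for the projection onto every line, and one can then travel around a circle by small projection steps. Definition 2 provides only the lines through the vectors $\phi(x)$, and no plane contains more than two of them. The difference is real, since the converse can fail under this weaker assumption (Example 14). To our knowledge, Theorem 3 is new.

Note that the restriction to $v\in H_0$ in (4) is natural: raising $\Omega$ outside $H_0$ preserves (3). Smaller hypothesis classes containing $H_0$, such as the class of series in [13], are covered by setting $\Omega=\infty$ outside them.

We derive Theorem 3 from a statement that involves no regularizer.

**Theorem 4 (Iterated Interpolation)** *Under the assumptions of Theorem 3, let $f\in H$ and $v\in H_0$ satisfy $\|v\|<\|f\|$. Then there are nonempty finite sets $S_1,\dots,S_n\subset\mathcal X$ with*

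$$v=P_{S_n}\cdots P_{S_1}f.$$

**Proof of Theorem 3.** If $P_Sf\neq f$, then $\|P_Sf\|<\|f\|$. By Section 1.2, all the stated conditions are therefore sufficient.

Conversely, applying (3) along the chain of Theorem 4 gives (4). In the strict case, the first step that changes $f$ lowers $\Omega$ strictly, provided $\Omega(f)<\infty$. This proves (a) and (b).

For (c), let $f\ne0$ and $\|\tilde f\|\le\|f\|$. Then $\tilde f$ is a limit of elements of $H_0$ of norm less than $\|f\|$, so (4) and lower semicontinuity give $\Omega(\tilde f)\le\Omega(f)$. Hence $\Omega=g(\|\cdot\|)$ with $g$ nondecreasing. The last assertion follows from (b). ■

Theorem 4 in turn reduces to the following special case of Theorem 3. We call a function on $H$ *radial* if it depends only on the norm.

**Proposition 5 (Smooth regularizers)** *An admissible function $u:H\to\mathbb R$ with a 1-Lipschitz gradient is radial.*

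**Proof of Theorem 4.** Let $\mathcal O$ consist of $f$ and all vectors $P_{S_n}\cdots P_{S_1}f$, and let $C$ be its closure. Then $P_SC\subset C$ for every nonempty finite $S$.

*Approximate reachability.* Consider Asplund's continuous convex function

$$q(w)=\sup_{a\in C}\Big(\langle w,a\rangle-\tfrac12\|a\|^2\Big)=\tfrac12\|w\|^2-\tfrac12\operatorname{dist}(w,C)^2 .$$

It satisfies (3), because

$$\langle P_Sw,a\rangle-\tfrac12\|a\|^2\le\langle w,P_Sa\rangle-\tfrac12\|P_Sa\|^2.$$

As $P_S$ is a contraction, the Moreau envelope $u$ of $q$ satisfies (3) too. By Proposition 5, $u$ is radial. Hence so are $u^*$, $q^*$, $q$ and $\operatorname{dist}(\cdot,C)$.

It follows that $C$ is a union of spheres about the origin. It contains the sphere through $f$, and projecting this sphere by one $P_{\{x\}}$ produces every smaller norm. Thus $C$ is the closed ball of radius $\|f\|$.

*Exact reachability.* First let $v\ne0$, and choose a finite $S$ such that $v\in V_S$ has no zero coefficient. For $x\in S$, put $n_x=\ell_x/\|\ell_x\|$. For $z$ near $x$, let $n(z)$ be the normalization of $Q_{S\setminus\{x\}}\phi(z)$, so that $n(x)=n_x$. For $w\in V_S$,

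$$P_SP_{(S\setminus\{x\})\cup\{z\}}w=w-\tau\langle w,n_x\rangle n_x,\qquad \tau=1-\langle n_x,n(z)\rangle^2. \tag{5}$$

The number $\tau$ depends continuously on $z$, vanishes at $x$, and is positive for $z\notin S$. By local connectedness, it takes all sufficiently small positive values.

Let $M(\boldsymbol\tau)$ be the product, in a fixed order, of the operators $w\mapsto w-\tau_x\langle w,n_x\rangle n_x$ on $V_S$, where $\boldsymbol\tau\in\mathbb R^S$. The map $\boldsymbol\tau\mapsto M(\boldsymbol\tau)^{-1}v$ is smooth near $0$. Its partial derivatives at $0$ are the vectors $\langle v,n_x\rangle n_x$, which form a basis of $V_S$. For small $\delta$, it therefore maps $(0,\delta)^S$ onto an open subset of $V_S$ inside $C$. This set meets $\mathcal O$, since $P_S\mathcal O\subset\mathcal O$ is dense in $C\cap V_S$. Applying the corresponding $M(\boldsymbol\tau)$ and using (5), we obtain $v\in\mathcal O$.

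To reach $v=0$, first reach a small nonzero expansion that vanishes at some point $x$, and then apply $P_{\{x\}}$. ■

It remains to prove Proposition 5. Fix such a function $u$ and write $F=\nabla u$. For nonempty finite $S$, each $f\in V_S$ minimizes $u$ on $f+V_S^\perp$, so $F(f)\in V_S$. Taking two different singletons shows that $F(0)=0$. By continuity,

$$F(V_A)\subset V_A\qquad\text{for every }A\subset\mathcal X. \tag{6}$$

We have to show that $F(f)$ is parallel to $f$. The idea is to differentiate (6) as $A$ moves. Related uses of moving subspaces appear in [5] and in the quantum Zeno effect [4]. Here $\phi$ need not have derivatives, so we cannot work with single moving points. Instead, we average $\phi$ over zero sets of functions in $H$. In three dimensions, such averages gain a full derivative.

The first lemma controls the coefficients of $F(f)$.

**Lemma 6 (Domination)** *Let $\nu$ be a finite signed Borel measure on a compact set $K\subset\mathcal X$. Let $S$ be finite and disjoint from $K$, and let $v\in V_S$. Then $F(\phi[\nu]+v)\in\phi[\rho\nu]+V_S$ for some Borel function $\rho$ with $|\rho|\le1$.*

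**Proof.** Let $T$ be finite, $f\in V_T$, $x\in T$ and $A=T\setminus\{x\}$. By (6),

$$\|Q_AF(f)\|=\|Q_A(F(f)-F(P_Af))\|\le\|Q_Af\|.$$

This says that $|\langle\ell_x,F(f)\rangle|\le|\langle\ell_x,f\rangle|$.

Choose Borel maps $K\to K$ with finite range that converge uniformly to the identity. Let $\nu_n$ and $\bar\nu_n$ be the images of $\nu$ and $|\nu|$ under these maps. Then $F(\phi[\nu_n]+v)\in\phi[\beta_n]+V_S$ for measures $\beta_n$ with $-\bar\nu_n\le\beta_n\le\bar\nu_n$. A subsequence of $(\beta_n)$ has a weak\* limit $\beta$, and $-|\nu|\le\beta\le|\nu|$. Along it, $\phi[\nu_n]\to\phi[\nu]$ in norm and $\phi[\beta_n]\to\phi[\beta]$ weakly. The Radon–Nikodym theorem supplies $\rho$. ■

Next, let $A\subset\mathcal X$ and put $\kappa_z=Q_A\phi(z)$. On the set of $z$ with $\kappa_z\ne0$, the condition $\langle\kappa_z,\kappa_{z'}\rangle\neq0$ generates an equivalence relation. We call its classes the *components relative to $A$*. They are open, so there are at most countably many. Writing $W_Z$ for the closed span of $\{\kappa_z:z\in Z\}$, we have the orthogonal decomposition $V_A^\perp=\bigoplus_UW_U$ over the components $U$.

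**Lemma 7 (Moving subspaces)** *For $A\subset\mathcal X$ and $f\in V_A$ there are numbers $\lambda_U\in[-1,1]$, one for each component relative to $A$, with the following property. Suppose that $f_s\in V_{A_s}$ and that, as $s\to0$ through a set $D$ of density one at $0$,*

$$P_{A_s}\to P_A\ \text{strongly},\qquad \frac{f_s-f}{s}\to f',\qquad\frac{F(f_s)-F(f)}s\to b'.$$

*Then $\langle b',w\rangle=\lambda_U\langle f',w\rangle$ for every $U$ and every $w\in W_U$.*

It will be important that $\lambda_U$ does not depend on the family $(A_s,f_s)$.

**Proof.** The maps $G_n(v)=n(F(f+v/n)-F(f))$ are 1-Lipschitz and vanish at $0$. Since $H$ is separable, we may pass to a subsequence along which $G_n(v)$ converges weakly for every $v$. The limit $G$ is 1-Lipschitz and $G(0)=0$. Each $G_n$ is the gradient of a function vanishing at $0$. By integration along segments and dominated convergence, these functions converge pointwise to a function $u_\infty$ with gradient $G$. Pick $z_U\in U$ and define

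$$\lambda_U=\langle G(\kappa_{z_U}),\kappa_{z_U}\rangle/\|\kappa_{z_U}\|^2 .$$

Now take a family as in the statement, and put $\xi=Q_Af'$ and $\eta=Q_Ab'$. Let $Z$ be a finite set, possibly empty, with $(\kappa_z)_{z\in Z}$ linearly independent. We claim that

$$Q_AG(t\xi+v)\in t\eta+W_Z\qquad(t\in\mathbb R,\ v\in W_Z). \tag{7}$$

By continuity, we may assume $t\neq0$. Since $D$ has density one, there are $s_n\in D$ with $ns_n\to t$. Write $v-tP_Af'=v'+v''$ with $v'\in V_A$ and $v''\in V_Z$, and set $v_n=P_{A_{s_n}}v'+v''$. By (6), the vector

$$r_n=n\big(F(f_{s_n}+v_n/n)-F(f_{s_n})\big)$$

belongs to $V_{A_{s_n}}+V_Z$. Since $n(f_{s_n}-f)+v_n\to t\xi+v$, it converges weakly to $G(t\xi+v)-tb'$. The bounded vectors $Q_{A_{s_n}}r_n$ are linear combinations of the $Q_{A_{s_n}}\phi(z)$, $z\in Z$, which tend to the independent vectors $\kappa_z$. The coefficients are therefore bounded, and the weak limit $Q_AG(t\xi+v)-t\eta$ lies in $W_Z$. This proves (7).

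Let $\Pi$ be the orthogonal projection onto $W_Z$. The gradient of $u_\infty|_{W_Z}$ is $G_Z=\Pi G|_{W_Z}$. For $v\in W_Z$, (7) gives

$$\frac d{dt}\,u_\infty\big(v+t(\xi-\Pi\xi)\big)=t\langle\eta,\xi-\Pi\xi\rangle .$$

The right side does not depend on $v$. Integrating in $t$ and differentiating in $v$, we get $G_Z(v)=\Pi G(v+t(\xi-\Pi\xi))$. Combining this with (7) for a subset $Z'\subset Z$ yields

$$G_Z(t\Pi\xi+v)\in t\Pi\eta+W_{Z'}\qquad(t\in\mathbb R,\ v\in W_{Z'}). \tag{8}$$

In particular, $G_Z(\Pi\xi)=\Pi\eta$ and $G_Z(W_{Z'})\subset W_{Z'}$.

Suppose in addition that $z_U\in Z\subset U$ and that $(\kappa_z)_{z\in Z}$ is linked. We show that

$$\Pi\eta=\lambda_U\Pi\xi. \tag{9}$$

If $\Pi\xi=0$, this follows from $G_Z(0)=0$. Otherwise, let $(\kappa_z^*)$ be the dual basis in $W_Z$ and choose $z$ with $\langle\kappa_z^*,\Pi\xi\rangle\ne0$. Then $W_Z=\mathbb R\Pi\xi+W_{Z\setminus\{z\}}$, so (8) gives a constant $\lambda$ with

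$$\langle\kappa_z^*,G_Z(v)\rangle=\lambda\langle\kappa_z^*,v\rangle\qquad(v\in W_Z). \tag{10}$$

Integrating (10) in the direction $\kappa_z^*$ shows that

$$u_\infty(v+t\kappa_z^*)=u_\infty(v)+\lambda t\langle\kappa_z^*,v\rangle+\tfrac12\lambda t^2\|\kappa_z^*\|^2,$$

and hence $G_Z(v+t\kappa_z^*)=G_Z(v)+\lambda t\kappa_z^*$. If $\langle\kappa_{z'}^*,\kappa_z^*\rangle\ne0$, then $W_Z=\mathbb R\kappa_z^*+W_{Z\setminus\{z'\}}$. Since $G_Z$ preserves the second summand, (10) holds for $z'$ with the same $\lambda$. The dual basis is linked, so (10) holds for all elements of $Z$. Thus $G_Z=\lambda I$. Evaluation at $\kappa_{z_U}$ gives $\lambda=\lambda_U$, and (9) follows.

Finally, any finite subset of $U$ lies in a finite set $Z^*\subset U$ that contains $z_U$ and whose vectors $\kappa_z$ are linked. Let $Z\subset Z^*$ be maximal among the linked independent subsets containing $z_U$. By maximality, each $\kappa_z$ with $z\in Z^*$ either belongs to $W_Z$ or is orthogonal to it. As $Z^*$ is linked, the second case cannot occur. The spaces $W_Z$ for which (9) holds therefore have dense union in $W_U$, which proves the lemma. ■

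The next lemma is the place where the three-dimensional cubes are needed. It adapts Nöbeling's projection theorem (see [14]) to two sets at once, using Klee's construction of an overcomplete sequence.

**Lemma 8 (Three coordinates)** *Let $S$ be finite and $e_0\in V_S^\perp$. Let $K_1,K_2\subset\mathcal X$ be homeomorphic copies of $[0,1]^3$ on which $e_0>0$. Then there are $e_1,e_2,e_3\in V_S^\perp$ such that $(e_1,e_2,e_3)/e_0$ maps each of $K_1,K_2$ onto a set with nonempty interior in $\mathbb R^3$.*

**Proof.** Take an orthonormal basis $(o_n)_{n\ge0}$ of $V_S^\perp$ and put $d_i=\sum_n2^{-in}o_n$ for $i\ge1$. If $w\in V_S^\perp$ is orthogonal to infinitely many $d_i$, the zeros of the power series $\sum_n\langle w,o_n\rangle t^n$ accumulate at $0$, so $w=0$. For distinct $z,z'\in K_1\cup K_2$, the vector $Q_S\big(\phi(z)/e_0(z)-\phi(z')/e_0(z')\big)$ is nonzero. Hence every infinite subfamily of the functions $d_i/e_0$ separates the points of $K_1\cup K_2$.

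Colour each three-element set $\{i,j,l\}$ by the set of $r\in\{1,2\}$ for which the image of $K_r$ under $(d_i,d_j,d_l)/e_0$ has nonempty interior. By Ramsey's theorem, all triples from some infinite set $J$ have the same colour. It suffices to show that this colour is $\{1,2\}$.

Suppose it omits $r$. Then all the corresponding images of $K_r$ are compact and nowhere dense. By Baire's theorem in $\mathbb R^J$, there is $t\in\mathbb R^J$ such that, for every triple, $(t_i,t_j,t_l)+\mathbb Q^3$ misses the image. Consequently,

$$z\mapsto\big(d_i(z)/e_0(z)-t_i\big)_{i\in J}$$

embeds $K_r$ in $\mathcal N_0\cup\mathcal N_1\cup\mathcal N_2$, where $\mathcal N_p$ consists of the sequences with exactly $p$ rational entries. Fixing the positions and values of these entries divides $\mathcal N_p$ into countably many relatively closed sets. Each is homeomorphic to a countable power of the irrationals, so it is zero-dimensional. Thus each $\mathcal N_p$ is zero-dimensional and $\dim K_r\le2$, a contradiction. ■

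We also need the classical smoothing property of the Radon transform [11], in vector-valued form. For $\theta=(\theta_0,\theta_1,\theta_2)\in\mathbb R^3$ and $a\in\mathbb R^2$, put

$$\omega_\theta(a)=(a_1,\ a_2,\ \theta_0+\theta_1a_1+\theta_2a_2).$$

We write $\partial_j$ for differentiation in $\theta_j$.

**Lemma 9 (Plane averages)** *Let $\Psi:\mathbb R^3\to H$ be a bounded Borel function of $\omega=(\omega_1,\omega_2,\omega_3)$ with bounded support, and let $R\Psi(\theta)=\int\Psi(\omega_\theta(a))\,da$. Then $R\Psi\in W^{1,2}_{\rm loc}(\mathbb R^3;H)$, and $\partial_jR\Psi=\partial_0R(\omega_j\Psi)$ for $j=1,2$.*

**Proof.** For smooth $\Psi$, the identity follows by differentiating under the integral. The Fourier transform of $R\Psi$ in $\theta_0$, at frequency $r$, is $\widehat\Psi(-r\theta_1,-r\theta_2,r)$. This change of variables has Jacobian $r^2$, so Plancherel's theorem gives

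$$\|\partial_0R\Psi\|_{L^2}^2=\frac1{2\pi}\int r^2\,\|\widehat\Psi(-r\theta_1,-r\theta_2,r)\|^2\,d\theta_1\,d\theta_2\,dr=(2\pi)^2\|\Psi\|_{L^2}^2 .$$

For general $\Psi$, approximate in $L^2$ by smooth functions $\Psi_n$ supported in a fixed bounded set. By Cauchy–Schwarz and Fubini, $R\Psi_n\to R\Psi$ in $L^2_{\rm loc}$, and likewise for $\omega_j\Psi_n$. By the displayed identity, all first derivatives converge in $L^2$. ■

We say that two points $x,x'$ of a finite set $T$ are *tied in $T$* if

$$\langle\ell_x,f\rangle\langle\ell_{x'},F(f)\rangle=\langle\ell_{x'},f\rangle\langle\ell_x,F(f)\rangle\qquad\text{for all }f\in V_T. \tag{11}$$

By (6), they are then tied in every subset of $T$ that contains them. Being tied also passes to limits of tuples of points, as long as the limit points are distinct. Indeed, the coefficients of $F(\sum_i\alpha_i\phi(z_i))$ depend continuously on the distinct points $z_i$.

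**Lemma 10 (Tied points)** *Let $x,x'$ be distinct points of a finite set $T$ with $\langle\ell_x,\ell_{x'}\rangle\ne0$. Then $x$ and $x'$ are tied in $T$.*

**Proof.** Put $S=T\setminus\{x,x'\}$ and $e_0=\ell_x+\ell_{x'}$. This function vanishes on $S$ and equals $1$ at $x$ and $x'$. The pair $Q_S\phi(x),Q_S\phi(x')$ is dual to $\ell_x,\ell_{x'}$, so it is not orthogonal. Hence $x$ and $x'$ have arbitrarily small disjoint open neighbourhoods $O_1,O_2$ on which $e_0>0$ and

$$\langle Q_S\phi(z),Q_S\phi(z')\rangle\ne0\qquad(z\in O_1,\ z'\in O_2). \tag{12}$$

Choose copies $K_r\subset O_r$ of $[0,1]^3$ and let $K=K_1\cup K_2$. By the remarks after (11), it suffices to find a point of $K_1$ and a point of $K_2$ that are tied in some finite set containing $S$.

*Step 1: Measures on zero sets.* Take $e_1,e_2,e_3$ from Lemma 8. On $K$, put $\psi_j=e_j/e_0$ for $0\le j\le3$, and let $\psi=(\psi_1,\psi_2,\psi_3)$. Choose disjoint open balls $B_r\subset\psi(K_r)$ and let $B=B_1\cup B_2$. There is a Borel map $\sigma:B\to K$ with $\psi\circ\sigma={\rm id}$ and $\sigma(B_r)\subset K_r$: take the lexicographically least preimage in the cube $K_r$.

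Let $\Theta$ be the nonempty open set of $\theta$ for which the plane $\omega_\theta(\mathbb R^2)$ meets both balls. Let $\mu_\theta$ be the image under $\sigma\circ\omega_\theta$ of Lebesgue measure on $\omega_\theta^{-1}(B)$. Set

$$h_\theta=e_3-\theta_0e_0-\theta_1e_1-\theta_2e_2,\qquad N_\theta=\{z\in K:h_\theta(z)=0\},\qquad A_\theta=S\cup N_\theta .$$

Then $\mu_\theta$ is concentrated on $N_\theta$, and $h_\theta\perp V_{A_\theta}$.

Let $\mathcal W$ be a countable dense $\mathbb Q$-subalgebra of $C(K)$ containing $1,\psi_1,\psi_2$. Let $\mathcal V$ be a countable dense subset of $V_S$ containing $0$. For $w\in\mathcal W$ and $v\in\mathcal V$, define

$$f_w(\theta)=\phi[w\mu_\theta]\in V_{A_\theta},\qquad b_{w,v}(\theta)=F(f_w(\theta)+v).$$

We have $f_w=R\Psi$, where $\Psi=(w\phi)\circ\sigma$ on $B$ and $\Psi=0$ elsewhere. By Lemma 9, the Borel maps $f_w$ and $b_{w,v}$ belong to $W^{1,2}_{\rm loc}$, and almost everywhere

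$$\partial_jf_w=\partial_0f_{\psi_jw}\qquad(j=0,1,2). \tag{13}$$

*Step 2: A typical zero set.* For $w,w'\in\mathcal W$, $v\in\mathcal V$ and rational $\varepsilon>0$, let $E(w,v,w',\varepsilon)$ be the set of $\theta\in\Theta$ such that

$$b_{w,v}(\theta)-f_{w'}(\theta)\in\phi[\nu]+V_S$$

for some signed measure $\nu$ on $N_\theta$ of total variation $\|\nu\|\le\varepsilon$.

To check measurability, consider for $M>0$ the function

$$\Delta_M(\theta,f)=\min\big\{\|Q_S(f-\phi[\nu])\|:\ \nu\text{ a signed measure on }K,\ h_\theta\nu=0,\ \|\nu\|\le M\big\}.$$

By weak\* compactness, the minimum is attained and $\Delta_M$ is lower semicontinuous on $\Theta\times H$. The set $E(w,v,w',\varepsilon)$ is the zero set of $\theta\mapsto\Delta_\varepsilon(\theta,b_{w,v}(\theta)-f_{w'}(\theta))$, so it is Borel. Also $\|Q_{A_\theta}f\|=\inf_{M\in\mathbb N}\Delta_M(\theta,f)$. By polarization and separability, $\theta\mapsto P_{A_\theta}$ is Borel for the strong operator topology, which is separable and metrizable on contractions.

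By Section 1.3, we can fix $\theta\in\Theta$ such that, along each of the three axes through it:

1. all $f_w$ and $b_{w,v}$ are approximately differentiable at $\theta$, and (13) holds there;
2. the projections $P_{A_\theta}$ are approximately continuous at $\theta$;
3. $\theta$ is a density point of every set $E(w,v,w',\varepsilon)$ that contains it.

Write $\mu=\mu_\theta$ and $h=h_\theta$. Let $\theta^{j,s}$ denote $\theta$ with its $j$th coordinate increased by $s$. From now on, derivatives are taken at $\theta$, and $U$ ranges over the components relative to $A_\theta$.

*Step 3: An integral identity.* The projection of $h$ onto $W_U$ is the function $h_U=1_Uh$, as one sees by pairing it with the vectors $\kappa_z$. On $N_{\theta^{j,s}}$ we have $h=se_j$. Thus, for every signed measure $\nu$ on that set and every $v\in V_S$,

$$\langle\phi[\nu]+v,h_U\rangle=s\int1_Ue_j\,d\nu,\qquad \langle\phi[\nu]+v,h\rangle=s\int e_j\,d\nu. \tag{14}$$

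It follows that

$$L_U(w):=\langle\partial_0f_w,h_U\rangle=\operatorname*{ap\,lim}_{s\to0}\int1_Ue_0w\,d\mu_{\theta^{0,s}}.$$

Without the factor $1_U$, the integral equals $\langle f_w(\theta^{0,s}),e_0\rangle$, whose approximate limit is $\int e_0w\,d\mu$. Since $h=\sum_Uh_U$ in $H$, we obtain

$$L_U(w)\ge0,\qquad\sum_UL_U(w)=\int e_0w\,d\mu\qquad(w\in\mathcal W,\ w\ge0).$$

Each $L_U$ therefore extends to a positive functional on $C(K)$ dominated by $e_0\mu$. So there are Borel functions $0\le p_U\le e_0$ with $L_U(w)=\int p_Uw\,d\mu$, and $\sum_Up_U=e_0$ holds $\mu$-almost everywhere. By (13),

$$\langle\partial_jf_w,h_U\rangle=\int\psi_jp_Uw\,d\mu. \tag{15}$$

Fix $w\in\mathcal W$ and $v\in\mathcal V$. Lemma 6 gives $b_{w,v}(\theta)\in\phi[\rho w\mu]+V_S$ with $|\rho|\le1$. For rational $\varepsilon>0$, choose $w'\in\mathcal W$ with $\|\rho w-w'\|_{L^1(\mu)}\le\varepsilon$. Then $\theta\in E(w,v,w',\varepsilon)$. By property 3 and (14),

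$$|\langle b_{w,v}(\theta^{j,s})-f_{w'}(\theta^{j,s}),h_U\rangle|\le\varepsilon|s|\max_K|e_j|$$

for $s=0$ and for all $s$ in a set of density one at $0$. Hence $|\langle\partial_jb_{w,v}-\partial_jf_{w'},h_U\rangle|\le\varepsilon\max_K|e_j|$. Using (15) for $w'$ and letting $\varepsilon\to0$, we get

$$\langle\partial_jb_{w,v},h_U\rangle=\int\psi_jp_U\rho w\,d\mu.$$

Now apply Lemma 7 to $A_\theta$ and $f_w(\theta)+v$, moving along each axis in turn. It provides a number $\lambda_U\in[-1,1]$, which may depend on $w$ and $v$ but not on $j$, such that

$$\int\psi_jp_U\rho w\,d\mu=\lambda_U\int\psi_jp_Uw\,d\mu\qquad(j=0,1,2). \tag{16}$$

*Step 4: Return to finite expansions.* Call a point $z=\sigma(\omega_\theta(a))$ *good* if $\sum_Up_U(z)>0$ and $a$ is a Lebesgue point of $\phi\circ\sigma\circ\omega_\theta$ and of every $p_U\circ\sigma\circ\omega_\theta$. Almost every $a\in\omega_\theta^{-1}(B)$ gives a good point, and $a=(\psi_1(z),\psi_2(z))$. Hence both $K_1$ and $K_2$ contain uncountably many good points.

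*Claim. Let $z_1,\dots,z_r$ be distinct good points. If some $p_U$ is positive at exactly two of them, then these two are tied in $S\cup\{z_1,\dots,z_r\}$.*

To prove this, fix $\alpha_1,\dots,\alpha_r\in\mathbb R$ and $v\in\mathcal V$. Let $\nu_{i,n}$ be the image under $\sigma\circ\omega_\theta$ of the uniform distribution on the disc of radius $1/n$ about $(\psi_1(z_i),\psi_2(z_i))$. For large $n$, it is well defined and absolutely continuous with respect to $\mu$. We can thus choose $w_n\in\mathcal W$ such that

$$w_n\mu-\sum_i\alpha_i\nu_{i,n}\to0$$

in total variation. Let $\rho_n$ and $\lambda_{U,n}$ be as in Step 3 for the pair $w_n,v$. Along a subsequence, $\lambda_{U,n}\to\lambda$ and $\alpha_i\int\rho_n\,d\nu_{i,n}\to\beta_i$ for all $i$. The Lebesgue point property and $|\rho_n|\le1$ give

$$\phi[w_n\mu]\to\sum_i\alpha_i\phi(z_i),\qquad\phi[\rho_nw_n\mu]\to\sum_i\beta_i\phi(z_i).$$

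By continuity of $F$, the number $\beta_i$ is the coefficient of $\phi(z_i)$ in $F(\sum_l\alpha_l\phi(z_l)+v)$. In the same way, (16) becomes

$$\sum_i(\beta_i-\lambda\alpha_i)\,p_U(z_i)\,\big(1,\psi_1(z_i),\psi_2(z_i)\big)=0.$$

Only the two indices with $p_U(z_i)>0$ contribute, and their vectors in $\mathbb R^3$ are linearly independent. So $\beta_i=\lambda\alpha_i$ for both. This is (11) for $v\in\mathcal V$, and by continuity for all $v\in V_S$. The claim follows.

*Step 5: Joining the two cubes.* If some $p_U$ is positive at a good point of $K_1$ and at a good point of $K_2$, the claim with $r=2$ finishes the proof.

Suppose that there is no such $U$. As there are only countably many components, we can find distinct good points $z_1,z_2\in K_1$ at which one and the same $p_U$ is positive. Likewise, we find distinct good points $z_3,z_4\in K_2$ at which some $p_{U'}$ is positive. By assumption, $p_U$ vanishes at $z_3,z_4$ and $p_{U'}$ vanishes at $z_1,z_2$. The claim shows that both pairs are tied in $T'=S\cup\{z_1,z_2,z_3,z_4\}$.

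We now work in $V_{T'}$ with its dual basis. Call a subspace $M$ *round* if $u|_{V_{T'}}$ is invariant under all orthogonal maps that fix $M^\perp$ pointwise. For $\dim M\ge2$, invariance under the rotations among them suffices, since these are transitive on the spheres of $M$. Equation (11) says that the derivative of $u$ along the rotations of $\operatorname{span}(\ell_x,\ell_{x'})$ vanishes. Two points are therefore tied exactly when their dual vectors span a round plane.

So $M_1=\operatorname{span}(\ell_{z_1},\ell_{z_2})$ and $M_2=\operatorname{span}(\ell_{z_3},\ell_{z_4})$ are round, and $M_1\cap M_2=\{0\}$. The four vectors $\ell_{z_i}$ are dual to the $Q_S\phi(z_i)$. By (12), $M_1$ and $M_2$ are not orthogonal.

Let $M$ be round with $\dim M\ge2$, and let $a\in M_2$ be neither in $M$ nor orthogonal to it. We show that $M'=M+\mathbb Ra$ is round. The reflection along $a$ preserves $u|_{V_{T'}}$, so it maps $M$ to a different round hyperplane of $M'$. The Lie algebra of the closed group of rotations of $M'$ preserving $u|_{V_{T'}}$ thus strictly contains $\mathfrak{so}(M)$. The quotient $\mathfrak{so}(M')/\mathfrak{so}(M)\cong M$ is an irreducible real representation of $\mathfrak{so}(M)$. Hence this Lie algebra is all of $\mathfrak{so}(M')$, and $M'$ is round.

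Choose a basis of $M_2$ neither of whose vectors is orthogonal to $M_1$, and add these vectors to $M_1$ one at a time. It follows that $M_1+M_2$ is round. So is its subspace $\operatorname{span}(\ell_{z_1},\ell_{z_3})$. Thus $z_1\in K_1$ and $z_3\in K_2$ are tied in $T'$, as required. ■

**Proof of Proposition 5.** The components relative to the empty set form an open partition of $\mathcal X$. As $\mathcal X$ is connected, there is only one. Every finite set is therefore contained in a finite set $T$ for which $(\phi(x))_{x\in T}$, and hence $(\ell_x)_{x\in T}$, is linked.

If $f\in V_T$ has no zero coefficient, Lemma 10 shows that the ratio $\langle\ell_x,F(f)\rangle/\langle\ell_x,f\rangle$ is the same for all $x\in T$. So $F(f)$ is a multiple of $f$. Such $f$ are dense in $H$, and by continuity the same holds for every $f\ne0$. Consequently, $u$ is constant along every circle centred at the origin, which means that it is radial. ■

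This completes the proofs of Theorems 3 and 4. Definition 2 allows all costs, but the limiting argument of [2, 5] shows that one familiar loss is enough for the converse.

**Corollary 11 (Squared loss)** *Under the assumptions of Theorem 3, let $\Omega$ be lower semicontinuous and bounded below. Suppose that, for every training set and every $\lambda>0$, the functional*

$$\frac1\lambda\sum_{i=1}^m(y_i-f(x_i))^2+\Omega(f)$$

*has the same infimum over the expansions (2) as over $H$. Then $\Omega(f)=g(\|f\|)$ with $g$ nondecreasing.*

**Proof.** Let $\Omega(f)<\infty$, $S=\{x_1,\dots,x_m\}$ and $y_i=f(x_i)$. Choose $v_\lambda\in V_S$ with risk at most $\Omega(f)+\lambda$. As $\Omega$ is bounded below, $v_\lambda(x_i)\to f(x_i)$ when $\lambda\to0$, so $v_\lambda\to P_Sf$. Lower semicontinuity gives (3), and Theorem 3(c) applies. ■

The following examples indicate the scope of the results.

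**Example 12 (Rough and learned kernels)** *Theorem 3 applies on $\mathbb R^d$, $d\ge3$, to the Gaussian kernel, to all Matérn kernels and to $\exp(-\|x-x'\|_1)$. More generally, it applies to*

$$k(x,x')=k_0(\chi(x),\chi(x'))+k_1(x,x'),$$

*where $k_0$ is continuous and strictly positive definite, $\chi$ is any continuous injective feature extractor, and $k_1$ is any continuous positive semidefinite kernel. Both $\chi$ and $k_1$ may be nowhere differentiable. Thus no such design of the kernel makes room for a nonradial lower semicontinuous regularizer.*

**Example 13 (Shape constraints)** *Let $C\subset H$ be nonempty and closed, and let $\Omega$ be $0$ on $C$ and $\infty$ elsewhere. By Theorem 3(c), kernel interpolation preserves $C$ if and only if $C$ is $H$ or a closed ball about the origin. In particular, a closed cone other than $\{0\}$ and $H$ is never preserved. This covers nonnegativity, monotonicity and convexity constraints, whenever they define such a cone.*

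**Example 14 (Role of the assumptions)** *Consider $\Omega(f)=\|f\|^2+\sup_x|f(x)|$ for the following kernels:*

- *$k(x,x')=e^{-|x-x'|}$ on $\mathbb R$, where the dimension assumption fails;*
- *$k(x,x')=1_{\{x=x'\}}$ on $\mathbb R^3$, where continuity fails;*
- *the first kernel applied to the first coordinate of $\mathbb R^3$, where strict positive definiteness fails.*

*In each case, an element $v\in V_S$ attains its largest absolute value on $S$. For the first and third kernels, this holds because $v''=v$ away from the nodes and $v$ tends to zero at both ends of the line. Hence $\sup|P_Sf|\le\sup|f|$, and the continuous convex regularizer $\Omega$ is strictly admissible.*

*It is not radial. The unit vector $\phi(x)$ has supremum $1$. If $k(x,x')=r<1$, the normalization of $\phi(x)+\phi(x')$ has supremum $\sqrt{(1+r)/2}<1$.*

*Connectedness cannot be omitted either. On two disjoint closed balls in $\mathbb R^3$, take a kernel that is Gaussian within each ball and zero between them. Then $H=H_1\oplus H_2$, and $\|f_1\|^2+2\|f_2\|^2$ is strictly admissible.*

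## 3 Conclusion

For every continuous strictly positive definite kernel on a solid domain, we have replaced the sufficient condition of the generalized representer theorem by a necessary and sufficient one, using function values as the only data. Among real-valued lower semicontinuous regularizers, the strictly admissible ones are precisely the strictly increasing functions of the norm considered in [13]. The reason is that the interpolation operators of a single kernel can reach every finite expansion that the norm does not rule out.

The characterization is false in dimension one. We have not settled whether it holds for all continuous strictly positive definite kernels in dimension two. There, averaging over lines gains only half a derivative, whereas Lemma 7 requires a whole one.
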